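# Line searches can square the condition number in pseudoconcave maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Worst-case convergence rates are determined for line-search algorithms applied to strongly pseudoconcave functions on $R^p$ with Lipschitz gradient and condition number $\kappa$. Gradient ascent with a fixed step needs $O(\kappa)$ iterations per digit of accuracy. If $\kappa$ is large and $p$ exceeds a constant multiple of $\log\kappa$, then gradient ascent and the Newton-Raphson algorithm can need order $\kappa^2$ iterations per digit. This occurs from an open set of starting points and for every choice of steps that satisfies Haberman's condition or the strong Wolfe conditions with given parameters. The order $\kappa^2$ is sharp. It is also the worst-case order of the conjugate gradient algorithm with an angle safeguard and exact line searches.

*Keywords:* strong pseudoconcavity, line search, gradient ascent, Newton-Raphson algorithm, conjugate gradient algorithm

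## Introduction

Many algorithms seek the point $x$ at which a differentiable real function $f$ on $R^p$ is largest by an iteration

$$y_{t+1}=y_t+\alpha_ts_t,\tag{1}$$

in which a line search along the direction $s_t$ supplies the multiplier $\alpha_t>0$. Haberman (n.d.) proves convergence for strictly pseudoconcave $f$ when the directions satisfy an angle condition and the searches are approximately optimal. The rates given there are limiting rates, determined by the derivatives of $f$ at $x$. They do not show how many iterations the approach to $x$ requires, or whether the line search helps.

In the familiar worst-case results, a line search loses nothing relative to a fixed step. For strongly concave functions, gradient ascent with exact searches has the same worst-case factor as gradient ascent with the best fixed step (de Klerk et al., 2017). Under the gradient inequality of Polyak (1963), one argument gives the same order for both rules. For strongly pseudoconcave functions with condition number $\kappa$, Lara et al. (2024) obtain order $\kappa^2$ iterations per digit for short gradient steps. A Lyapunov function used by Hermant et al. (2024) reduces this order to $\kappa$.

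This paper shows that, under strong pseudoconcavity, the worst-case order for gradient ascent and the Newton-Raphson algorithm with line searches is exactly $\kappa^2$, provided that $p$ is at least a constant multiple of $\log\kappa$. The acceptance condition itself forces the loss. On the function constructed below, every sequence of acceptable steps is slow, even if the steps are chosen with full knowledge of $f$. A fixed step is faster on the same function by a factor of order $\kappa$.

The function class is defined in section Strong Pseudoconcavity, and upper bounds are proved in section The General Algorithm. The example is built in sections A Slow Polygon and Construction of the Function. The lower bounds follow in section Worst-Case Convergence Rates. Prescribing the iterates before the function is a standard device (Cartis et al., 2010). The polygon is related to the cycling examples of Powell (1973) and Gonzaga (2000), and Bolte and Pauwels (2022) obtain counterexamples by interpolating nested convex sets. The additional requirement here is control of the condition number to within a constant factor.

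## Strong Pseudoconcavity

For positive $\mu$ and $L$, let $\mathcal F(\mu,L)$ consist of the differentiable functions $f$ on $R^p$ such that $\nabla f$ has Lipschitz constant $L$ and

$$f(z)\ge f(y)\quad\text{implies}\quad (z-y)'\nabla f(y)\ge\tfrac12\mu|z-y|^2.\tag{2}$$

The condition number is $\kappa=L/\mu$. Equation 2 is a quantitative form of strict pseudoconcavity, and it holds for $\mu$-strongly concave functions. It is equivalent to strong quasiconvexity of $-f$ in the sense of Polyak (1966); see Lara et al. (2024, Theorem 3).

The upper level sets of $f$ are compact and convex, and $f$ has a unique maximizer $x$. On any line, $f$ has exactly one stationary point, which is its maximum on that line. Let $\Delta(y)=f(x)-f(y)$. The Lipschitz condition and Equation 2, applied with $z=x$ along the segment from $y$ to $x$, give

$$\frac\mu4|y-x|^2\le\Delta(y)\le\frac L2|y-x|^2,\qquad |\nabla f(y)|^2\ge\frac{\mu^2}{2L}\Delta(y).\tag{3}$$

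## The General Algorithm

Write $g_t=\nabla f(y_t)$, and stop the iteration if $g_t=0$. For constants $\gamma_1>1$ and $0<\gamma_2<1$, the algorithm of Haberman (n.d.) uses nonzero directions with

$$s_t'g_t\ge\gamma_2|s_t||g_t|\tag{4}$$

and multipliers with

$$f(y_{t+1})-f(y_t)\ge\gamma_1\alpha_t|s_t'g_{t+1}|.\tag{5}$$

An exact search satisfies Equation 5. A common alternative is the pair of strong Wolfe conditions (Nocedal & Wright, 2006; Wolfe, 1969), in which $0<\gamma_3<\gamma_4<1$ and

$$f(y_{t+1})-f(y_t)\ge\gamma_3\alpha_ts_t'g_t,\qquad |s_t'g_{t+1}|\le\gamma_4s_t'g_t.\tag{6}$$

**Theorem 1.** *Let $f$ be in $\mathcal F(\mu,L)$, and let every step satisfy Equation 4 and either Equation 5 or Equation 6. Then $\Delta(y_t)\le(1+c/\kappa^2)^{-t}\Delta(y_0)$, where $c>0$ depends only on the parameters in these equations.*

*Proof.* Let $d=s_t/|s_t|$, $r=\alpha_t|s_t|$, $a=d'g_t$, $b=d'g_{t+1}$, and $\Gamma=f(y_{t+1})-f(y_t)$. Under Equation 6, $Lr\ge(1-\gamma_4)a$, so that $\Gamma\ge\gamma_3(1-\gamma_4)\gamma_2^2|g_t|^2/L$.

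Under Equation 5, $\gamma_1r|b|\le\Gamma\le r|b|+Lr^2/2$. Since $a\le|b|+Lr$, it follows that $r\ge ka/L$, where $k=2(\gamma_1-1)/(2\gamma_1-1)<1$. If $|u|\le r_0=\gamma_2^2|g_t|/(8L)$, then

$$f(y_t+ad/L+u)-f(y_t)\ge\frac{a^2}{2L}-|g_t||u|-\frac L2|u|^2\ge\frac{a^2}{4L}.$$

Thus either $\Gamma\ge a^2/(4L)$ or this whole ball lies in the upper level set of $y_{t+1}$. In the second case, Equation 2 gives $(a/L-r)b\ge r_0|g_{t+1}|$. Because $|a/L-r|\le r/k$, it follows that $\Gamma\ge r|b|\ge kr_0|g_{t+1}|$.

In every case, $\Gamma$ is at least a positive constant times $\min(|g_t|,|g_{t+1}|)^2/L$. By Equation 3, $\Delta(y_t)-\Delta(y_{t+1})\ge c\Delta(y_{t+1})/\kappa^2$. $\square$

A better bound holds for gradient ascent if the multiplier is never allowed to grow. The argument is essentially that of Hermant et al. (2024, Proposition 3).

**Theorem 2.** *Let $f$ be in $\mathcal F(\mu,L)$ and let $s_t=g_t$. Suppose that the $\alpha_t$ are nonincreasing, $\alpha_t\ge1/(2L)$, and $f(y_{t+1})-f(y_t)\ge\alpha_t|g_t|^2/2$. Then*

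$$|y_t-x|^2\le(1+\alpha_0L)\left(1-\frac1{3\kappa}\right)^t|y_0-x|^2.$$

*Proof.* Let $Z_t=|y_t-x|^2+2\alpha_t\Delta(y_t)$. Expansion of the square and Equation 2 give $Z_{t+1}\le Z_t-\alpha_t\mu|y_t-x|^2$. In addition, $Z_t\le(1+\alpha_tL)|y_t-x|^2$ and $\alpha_t\mu/(1+\alpha_tL)\ge1/(3\kappa)$. $\square$

Theorem 2 applies to $\alpha_t=1/L$. It also applies if an initial multiplier of at least $1/L$ is halved whenever the required increase fails and is then carried forward to the next iteration.

The lower bound uses one definition for both acceptance conditions. For $\gamma>0$, call a step in an ascent direction *$\gamma$-admissible* if

$$f(y_{t+1})-f(y_t)\ge\gamma\alpha_t|s_t'g_{t+1}|\tag{7}$$

and $f(y_t+\alpha s_t)$ is not a convex function of $\alpha$ on $[0,\alpha_t]$. Convexity on that interval would make the final slope at least as large as both the initial slope and the average slope. Hence Equation 5 implies $\gamma_1$-admissibility, and Equation 6 implies $(\gamma_3/\gamma_4)$-admissibility.

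## A Slow Polygon

The iterates will follow a polygon made of blocks. Each block has order $N$ short edges and ends with a long edge that carries the iterate away from the maximizer. A whole block reduces the distance to the maximizer only by the factor $\lambda=e^{-1/K}$.

Here $N$ is a power of 2 and $100\le K\le N$. In this section and the next, $c$ and $C$ denote positive absolute constants that may change between occurrences. Smooth means infinitely differentiable.

Let $\delta_0$ be a small absolute constant, and take two orthogonal subspaces of $R^p$ of dimension $\lfloor p/2\rfloor$. In the first, choose unit vectors $e_j$, $j\ge-1$, such that

$$e_j'e_k=0\ \text{ if }1\le|j-k|\le4,\qquad |e_j'e_k|\le\delta_0\ \text{ if }1\le|j-k|\le K/\delta_0.\tag{8}$$

This choice is possible if $p\ge C\log K$. Indeed, let each new vector be uniform on the unit sphere of the orthogonal complement of its four predecessors. Any one of the inequalities fails with probability at most $2\exp[-(\lfloor p/2\rfloor-4)\delta_0^2/2]$ (Ball, 1997, Lemma 2.2), and at most $K/\delta_0$ are required. A bar denotes the image under a fixed isometry onto the second subspace. The vectors $e=e_j$ and $e=\bar e_j$ are the *axes* with index $j(e)=j$.

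Let $\beta$ solve $(1-\beta)^3=\lambda^2\beta$, and let $\nu=[\beta(1-\beta)]^{1/2}$. Then $0.31<\beta<0.33$, $\nu<0.471$, and $\nu(1-\beta)=\lambda\beta$. For $j\ge0$, define

$$A_j=\nu e_{j-1}+\beta e_j,\qquad B_j=e_j-\lambda e_{j+1}-A_j,\qquad P_j^\pm=(A_j\pm\bar A_j)/2.$$

Direct calculation shows that $P_j^+$, $P_j^-$, and $B_j$ are mutually orthogonal, and that $P_{j+1}^+$ is orthogonal to both $B_j$ and $P_j^-$. In addition, $|P_j^\pm|^2=\beta/2$ and $|B_j|^2=1-\beta+\lambda^2<1.69$.

Form a list of weights as follows. Take $N/2,N/4,\dots,1$, then $N+2$ ones, and then $1,2,\dots,N/2$. Divide these numbers by $60N$, so that their sum is $1/20$, and append the weight $19/20$. Block $j$ starts at $\lambda^je_j$. For each weight $m$ in turn, subtract in succession the four vectors

$$\lambda^jmP_j^+,\qquad \tfrac1{20}\lambda^jmB_j,\qquad \lambda^jmP_j^-,\qquad \tfrac{19}{20}\lambda^jmB_j.$$

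The block ends at $\lambda^{j+1}e_{j+1}$, which is counted as the first vertex of the next block.

Number the vertices $v_0,v_1,\dots$, and write $v_i-v_{i+1}=\ell_in_i$, where $\ell_i>0$ and $|n_i|=1$. Then

$$n_i'n_{i+1}=0\ \text{ for all }i,\qquad n_i'n_{i+2}=0\ \text{ for even }i.\tag{9}$$

Block $j$ has between $4N$ and $CN$ edges. Its length is $\lambda^jl$, where $1\le l\le3$. For $i$ in block $j$, let $h_i=\ell_i/(\lambda^jl)$. Define times by $\tau_0=0$ and $\tau_{i+1}=\tau_i+h_i$, so that block $j$ occupies the interval $[j,j+1)$. For $i<0$, put $\tau_i=i$ and $h_i=1$. By construction, $c/N\le h_i\le1$ and $c\le h_i/h_{i-1}\le C$.

For conjugate gradients, a slightly modified polygon is needed. In the polygon with *tilt* $\varsigma\ge0$, each odd-numbered vertex $v_i$ is replaced by $v_i+\varsigma\ell_in_{i-1}$, while $\ell_i$, $n_i$, $h_i$, and $\tau_i$ are unchanged.

**Lemma 1.** *There is an absolute constant $c_0$ in $(0,1]$ such that the following holds for all sufficiently small $\delta_0$ and $\varsigma$. For $i$ in block $j$, the vectors $v_i$ and $n_i$ lie in the span of the six axes with indices $j-1,j,j+1$. Moreover, $|v_i|\le2\lambda^j$ and $n_i'v_i\ge c_0\lambda^j$. For $k>i$,*

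$$|v_i-v_k|\le C\lambda^j(\tau_k-\tau_i),\qquad n_i'(v_i-v_k)\ge c_0\lambda^j\min(1,\tau_k-\tau_i).\tag{10}$$

*Proof.* First let $\varsigma=0$. A vertex of block $m$ has the form

$$v=\lambda^m(e_m-a_+P_m^+-a_-P_m^--a_BB_m),$$

with $a_+,a_-,a_B$ in $[0,1]$. The assertions about spans and the first inequality of Equation 10 are immediate. The representation also gives $|v|\le1.6\lambda^m$ and

$$e_m'v\ge0,\qquad |e_{m-1}'v|\le\nu\lambda^m,\qquad |(e_{m-1}\pm\bar e_{m-1})'v|=\nu\lambda^m|a_B-a_\pm|\le\nu\lambda^m.$$

If $v_k$ is in block $j$, then $n_i'(v_i-v_k)$ is the total length of the intervening edges parallel to $n_i$. These include the first edge and one of every four consecutive edges. Adjacent edges have comparable lengths, so the second inequality of Equation 10 follows.

Now let $v_k$ be in block $m>j$. When an edge parallel to $P_j^\pm$ begins, $a_\pm\le1/20$. When an edge parallel to $B_j$ begins, $a_B\le1/10$. In these two cases, respectively,

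$$(P_j^\pm)'v_i\ge0.95(\beta/2)\lambda^j,\qquad B_j'v_i\ge(1-\beta-|B_j|^2/10)\lambda^j\ge0.5\lambda^j.$$

For $m=j+1$ or $m=j+2$, the preceding coordinate bounds and Equation 8 give $(P_j^\pm)'v_k\le\nu(\beta/2)\lambda^j$ and $B_j'v_k\le\nu\lambda^j$. For $m\ge j+3$, both products are at most $C\delta_0\lambda^j$. This bound follows from Equation 8 if $m-j\le K/\delta_0-2$, and from $|v_k|\le2\lambda^m$ otherwise. Because $\nu<0.471$, Equation 10 and the bound on $n_i'v_i$ follow.

The tilt moves each of $v_i$ and $v_k$ by at most $C\varsigma\lambda^j\min(1,\tau_k-\tau_i)$. For small $\varsigma$, it only changes the constants. $\square$

## Construction of the Function

The upper level sets of $f$ will be convex sets that shrink as a time parameter $\tau$ increases. Their boundaries reach $v_i$ at time $\tau_i$ with outward normal $n_i$. Near the current block, they move by a distance of order $\lambda^\tau$ per unit time. On the whole, they contract only at rate $1/K$. The main task is to join these two speeds without enlarging the Hessian of $f$.

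Let $\delta=c_0/25$, and let $\theta\le c_0/500$ be a small absolute constant. The constant $\delta_0$ is chosen after $\theta$. Let $\Omega$ be the set of $(y,\tau)$ with $|y|\le4\lambda^\tau$. At a point of $\Omega$, a derivative is *scaled* if it is multiplied by $\lambda^\tau$ for each differentiation in $y$. An axis $e$ is *large* at $y$ if $|e'y|\ge4\delta\lambda^{j(e)}$.

### Smooth Maxima

Let $\eta=\eta_0/N$, where $\eta_0$ is a small absolute constant. Let $X_1,X_2,\dots$ be independent random variables with a common smooth even density supported in $[-1/4,1/4]$. The regularized maximum (Demailly, 2012, Chapter I, Lemma 5.18) is

$$\mathcal R(a_1,\dots,a_n)=\mathrm E\max_k(a_k+\eta X_k).$$

It is smooth and convex, and it lies between $\max a_k$ and $\max a_k+\eta/4$. Its first partial derivatives are nonnegative with sum 1, and its second partial derivatives are bounded by $C/\eta$. An argument that is more than $\eta/2$ below another may be deleted, and $\mathcal R(a_1)=a_1$.

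A variant is needed when $n$ is large. Let $a_*=\eta\log\sum_k\exp(a_k/\eta)$, and let $\mathcal S(a_1,\dots,a_n)=\mathcal R(a_*-\eta,a_1,\dots,a_n)$.

**Lemma 2.** *The function $\mathcal S$ is smooth and convex, its partial derivatives are nonnegative with sum 1, and $\max a_k\le\mathcal S\le a_*+\eta/4$. If $\sum_{k\ne i}\exp[(a_k-a_i)/\eta]\le1/10$, then $\mathcal S=a_i$. If each $a_k$ is a function with first derivatives bounded by $D$ and second derivatives bounded by $DN$, then the second derivatives of the composite function are bounded by $C(D+D^2)N$, whatever the value of $n$.*

*Proof.* The first assertions follow from the corresponding properties of $\mathcal R$ and $a_*$. Under the stated inequality, $a_*-\eta\le a_i-0.9\eta$ and $a_k\le a_i-\eta\log10$ for $k\ne i$, so all arguments except $a_i$ may be deleted.

The Hessian of $a_*$ is a weighted mean of the Hessians of the $a_k$ plus $1/\eta$ times a weighted covariance of their gradients. It therefore satisfies the stated bound. At most $e^{3/2}<5$ of the $a_k$ are as large as $a_*-3\eta/2$. The others may be deleted locally, so only a bounded number of arguments of $\mathcal R$ contribute. $\square$

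### The Outer Constraint

**Lemma 3.** *There is a smooth function $\Psi$ on $\Omega$ with the following properties.*

*(a) Its scaled gradient and Hessian in $y$ are bounded by $C$, and that Hessian is at least $\theta I$.*

*(b) Always $\Psi\ge\theta(\lambda^{-2\tau}|y|^2-10)$. If an axis with $j(e)\le\tau-4$ is large, then $\Psi\ge9$. If $|e'y|\le3\delta\lambda^{j(e)}$ for all axes with $j(e)<\tau-3$, then $\Psi\le\theta(\lambda^{-2\tau}|y|^2-8)$.*

*(c) If $|y|\ge\delta\lambda^\tau$, then $V=\partial_\tau\Psi$ satisfies*

$$c/K\le V\le C,\qquad \lambda^\tau|\nabla V|\le CKV^2,\qquad |\partial_\tau V|\le CKV^3.\tag{11}$$

*If, in addition, an axis with $|\tau-j(e)|\le7$ is large, then $V\ge c$.*

*Proof.* Fix smooth functions with values in $[0,1]$ as follows:

- $\chi_1(u)$ is 1 for $|u|\le\delta$ and 0 for $|u|\ge2\delta$.
- $\chi_2(u)$ is 0 for $|u|\le2\delta$ and 1 for $|u|\ge3\delta$.
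- $\chi_3(\sigma)$ is 1 for $|\sigma|\le1/2$ and 0 for $|\sigma|\ge1$.
- $\chi_4(s)$ is nondecreasing, 0 for $s\le3$, and 1 for $s\ge4$.

Let $\Pi(u)$ be smooth and convex, 0 for $|u|\le3\delta$, and at least 10 for $|u|\ge4\delta$. Define

$$Q(\sigma,\psi)=(\sigma^2+\psi^4+K^{-2})^{1/4},\qquad q(\sigma,\psi)=\sigma/Q(\sigma,\psi),$$

$$D(u,s)=\chi_3(s/K)\left[q(s/K,\chi_1(u))-q(s/K,1)+\chi_2(u)\arctan s\right].$$

For a small absolute constant $\varepsilon_0>0$, let $Y(u,s)=\Pi(u)\chi_4(s)+\varepsilon_0D(u,s)$, and let

$$\Psi(y,\tau)=\theta(\lambda^{-2\tau}|y|^2-9)+\sum_eY(\lambda^{-j(e)}e'y,\ \tau-j(e)),$$

where the sum is over all axes.

A term vanishes with all its derivatives unless its arguments satisfy $|u|>\delta$ and $s>-K$. Call such a term present. For a present term at a point of $\Omega$,

$$-K<s<K\log(4/\delta),\qquad |u|\le11,\qquad |e'y|\ge\delta|y|/12.$$

If $\delta_0$ is small, then Equation 8 applies to all pairs of present axes. If there are $n$ of them, the sum of these axes with suitable signs shows that $n\delta/12\le(n+n^2\delta_0)^{1/2}$. Hence $n\le C$.

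Differentiation and homogeneity give

$$\frac1{2Q}\le\partial_\sigma q\le\frac1Q,\qquad |\partial_\sigma^a\partial_\psi^bq|\le CQ^{1-2a-b}\quad(a+b\le2).\tag{12}$$

Because $\chi_1$ is nonnegative with bounded second derivative, $(d\chi_1/du)^2\le C\chi_1\le CQ$, where $Q$ is evaluated at $(s/K,\chi_1(u))$. Thus $D$, $\partial_uD$, and $\partial_u^2D$ are bounded. The terms $\Pi\chi_4$ are nonnegative and convex in $u$. Parts (a) and (b) follow if $\varepsilon_0$ is small.

For part (c), let

$$w=\frac1K+\frac1{KQ}+\frac{\chi_2(u)}{1+s^2}\le3.$$

The required estimates are

$$w/2-C/K\le\partial_sD\le Cw,\qquad |\partial_u\partial_sD|\le CKw^2,\qquad |\partial_s^2D|\le CKw^3.\tag{13}$$

For $|s|\ge K/2$, they hold because $w\le C/K$, the first two derivatives listed are $O(K^{-1})$, and the third is $O(K^{-2})$. For $|s|\le K/2$, the first estimate follows from Equation 12. The contributions of the $q$ terms to the other two are at most $C/(KQ^2)=CK(KQ)^{-2}$ and $C/(K^2Q^3)=CK(KQ)^{-3}$. Wherever the arctangent term contributes, $\chi_1=0$, so that $Kw^2\ge1/(KQ^2)=(1+s^2)^{-1/2}$. Its contributions are at most $C/(1+s^2)\le CKw^2$ and $2\chi_2/(1+s^2)^{3/2}\le2Kw^3$. Thus Equation 13 holds.

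The $s$-derivative of $\Pi\chi_4$ is nonnegative, and it vanishes unless $w\ge1/17$. Consequently, this term also satisfies the upper bounds in Equation 13. The first term of $\Psi$ contributes at least $2\theta\delta^2/K$ to $V$. For small $\varepsilon_0$, it follows that $V\ge c(1/K+\sum w)$, where the sum is over the present terms. Equation 11 now follows from Equation 13. Finally, $w\ge1/50$ for a large axis with $|s|\le7$. $\square$

### The Level Sets

A *clock* is a smooth increasing bijection $\varphi$ of the real line that fixes every $\tau_i$ and satisfies

$$1/C_\varphi\le d\varphi/dT\le C_\varphi,\qquad |d^2\varphi/dT^2|\le C_\varphi N.$$

Write $\dot\varphi$ for its derivative. The clock will control the slope of $f$ along the edges. Let $\Theta=l/(2\theta)$.

**Theorem 3.** *There is an absolute constant $\rho>0$, with $\Theta\rho\le1/2$, such that the following holds. For every clock, there is a function $f$ with maximum $f(0)=0$ such that*

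$$f(y)=-\tfrac12K\lambda^{2\tau(y)},\qquad \tau(y)=\varphi(T(y))\qquad(y\ne0),\tag{14}$$

*where $T$ is smooth. It belongs to $\mathcal F(1/C_*,C_*N)$, where $C_*$ depends only on $C_\varphi$. It has the following properties, with constants independent of the clock.*

*(a) On the ball $U_i$ of points with $|y-v_i|\le\rho\ell_i$,*

$$T(y)=\tau_i+\Theta h_i\left(1-\frac{|y-v_i+\ell_in_i|^2}{\ell_i^2}\right).\tag{15}$$

*(b) For $y\ne0$, $|\nabla f(y)|\ge c\lambda^{\tau(y)}\min\{1,\dot\varphi(T(y))\}$.*

*(c) If $y-v_i$ is a multiple of a unit vector $d$ with $|d'n_i|\le\rho$, and if $T(y)\ge\tau_i-2h_{i-1}$, then $|y-v_i|\le C\ell_i$.*

*If (a) and (c) are required for only finitely many $i$, then $f$ can be made smooth on $R^p$ and equal to $-K|y|^2/18$ near the origin.*

*Proof.* Let $H$ be a smooth even convex function with $H(r)=r^2/2$ for $|r|\le\theta$, first derivative at most $2\theta$, and second derivative at most 1. Let $J$ be smooth and nondecreasing, with $J(r)=0$ for $r\le1/2$ and $J(r)=r$ for $r\ge1$. Let $M\ge2$ be a large absolute constant. For $i$ in block $j$, put $z=\lambda^{-j}(y-v_i)$ and $l_i=lh_i$, and define

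$$\Phi_i(y,T)=n_i'z+(1-\theta l_i)l_iH\!\left(\frac{|z|}{l_i}\right)+\frac\theta2|z|^2+\theta(T-\tau_i)-Mh_{i-1}J\!\left(\frac{\tau_i-T}{h_{i-1}}\right).$$

Let $W_j$ be the result of applying $\mathcal S$ to the $\Phi_i$ of block $j$. With $T=\varphi^{-1}(\tau)$, define on $\Omega$

$$F(y,\tau)=\mathcal R\bigl(\Psi(y,\tau),\ W_j(y,T)\text{ for }|\tau-j|\le6\bigr).$$

The clock fixes the integers, so $T$ and $\tau$ lie in the same closed unit interval with integer endpoints. For every block that appears in $F$, one has $|z|\le7$ and

$$\Phi_i\le n_i'z+6\theta|z|+\theta\max(T-\tau_i,0)\le n_i'z+48\theta.\tag{16}$$

In the variables $(z,T)$, the first derivatives of $\Phi_i$ are bounded by $C$, the second derivatives are bounded by $CN$, and $\partial_T\Phi_i\ge\theta$. By Lemma 2, the same is true of $W_j$. For small $\eta_0$, also $W_j\le\max\Phi_i+\theta$.

*Smoothness of $F$.* Call block $j$ loaded at $y$ if one of its six axes is large. If it is not loaded, then $n_i'y\le10\delta\lambda^j=0.4c_0\lambda^j$. Lemma 1 and Equation 16 then give $W_j\le-c_0/2$. Since $\Psi\ge-10\theta$, the argument $W_j$ may be deleted.

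If block $j$ is loaded and $\tau\ge j+5$, then $\Psi\ge9$ and $W_j\le8$. If $\tau\le j-5$, then $W_j\le8-5M\le-2$. Again $W_j$ may be deleted. Thus blocks enter and leave the formula without effect, and $F$ is smooth. Every argument has scaled Hessian in $y$ at least $\theta I/2$, so $F$ does as well.

*Definition of $f$.* By Lemma 3, $F>0$ if $|y|=4\lambda^\tau$. If $|y|\le\delta\lambda^\tau$, then no block in the formula is loaded and $F=\Psi<0$. Consider a zero of $F$, and let $V=\partial_\tau F$.

If no block in the formula is loaded, then $F=\Psi$ nearby and Lemma 3 applies. If some block is loaded, then every argument of $\mathcal R$ has $\tau$-derivative bounded above and away from zero. Each argument also has bounded scaled first derivatives and scaled second derivatives of order at most $N$. The same is then true of $F$. In both cases, with scaled derivatives and a constant $C_*$ that depends only on $C_\varphi$,

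$$\frac1{C_*N}\le V\le C_*,\qquad |\nabla F|\le C_*,\qquad \frac{\|\nabla^2F\|}{V}+\frac{|\nabla V|}{V^2}+\frac{|\partial_\tau V|}{V^3}\le C_*N.\tag{17}$$

In addition, $V\le C[1+1/\dot\varphi(T)]$ with an absolute constant.

Because $V>0$ at every zero, each $y\ne0$ determines exactly one zero $\tau(y)$, and $F(y,\tau)<0$ for $\tau<\tau(y)$. This zero is a smooth function of $y$, and $\delta<\lambda^{-\tau(y)}|y|<4$. Define $f$ by Equation 14.

*Membership in the class.* Implicit differentiation gives $\nabla\tau=-\nabla F/V$ and

$$\nabla^2\tau=-V^{-1}\left[\nabla^2F+\nabla V(\nabla\tau)'+\nabla\tau(\nabla V)'+\partial_\tau V\,\nabla\tau(\nabla\tau)'\right].$$

Furthermore,

$$\nabla f=\lambda^{2\tau}\nabla\tau,\qquad \nabla^2f=\lambda^{2\tau}\left[\nabla^2\tau-\frac2K\nabla\tau(\nabla\tau)'\right].$$

In both cases above, $V\ge1/(C_*K)$. After enlargement of $C_*$, Equation 17 therefore gives $\|\nabla^2f\|\le C_*N$ and $|\nabla f(y)|\le C_*K|y|$ for $y\ne0$. Hence $f$ is continuously differentiable at 0, and $\nabla f$ has Lipschitz constant $C_*N$.

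If $y\neq0$ and $f(\tilde y)\ge f(y)$, then $F(\tilde y,\tau(y))\le0$. Strong convexity of $F$ in its first argument yields

$$(\tilde y-y)'\nabla f(y)\ge\frac{\theta}{4V}|\tilde y-y|^2.$$

This inequality proves Equation 2. With $\tilde y=0$, it also proves (b).

*Proof of (a).* At $(y,T)=(v_i,\tau_i)$, one has $\Phi_i=0$. Let $k\ne i$ belong to a block whose index is within 7 of $j$, so that $|\tau_k-\tau_i|\le8$. If $k<i$, then Equations 10 and 16 give $\Phi_k\le-(c_0/8-C\theta)|\tau_k-\tau_i|$, where this $C$ does not depend on $\theta$. If $k>i$, then $\tau_k-\tau_i\ge h_{k-1}$, so that $\Phi_k\le-(M-C)|\tau_k-\tau_i|$. Fix $\theta$ and $M$ so that both coefficients are negative.

The $\Phi_k$ are uniformly Lipschitz in $(z,T)$, and $|\tau_k-\tau_i|\ge ch_i$. Hence, for a small absolute $\rho_1$,

$$\Phi_k-\Phi_i\le-c|k-i|/N$$

whenever $|y-v_i|\le\rho_1\ell_i$ and $|T-\tau_i|\le\rho_1h_i$. For small $\eta_0$, it follows that $\sum_{k\ne i}\exp[(\Phi_k-\Phi_i)/\eta]\le1/10$. By Lemma 2, $W_j=\Phi_i$ and the other blocks may be deleted.

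In this neighborhood, $\tau\le j+1$ and $|y|\le2.1\lambda^\tau$. An axis with $j(e)<\tau-3$ is not an axis of block $j$. It satisfies $|e'v_i|\le C\delta_0\lambda^{j(e)}$, by Equation 8 if $j+1-j(e)\le K/\delta_0$ and by $|v_i|\le2\lambda^j$ otherwise. For small $\delta_0$ and $\rho_1$, Lemma 3 gives $\Psi\le-3\theta$, while $\Phi_i\ge-\theta$. Therefore

$$F=\Phi_i=n_i'z+\frac{|z|^2}{2l_i}+\theta(T-\tau_i)$$

in the neighborhood. For small $\rho\le\theta/4$ and $y$ in $U_i$, the zero of this expression lies in the neighborhood. That zero is given by Equation 15.

*Proof of (c).* At $T=\tau_i-2h_{i-1}$, one has $\Phi_i\le F\le0$. Since $H(r)\ge\theta r-\theta^2/2$, $1-\theta l_i\ge1/2$, and $|n_i'z|\le\theta|z|/4$, it follows that $\theta|z|/4\le Ch_i$.

For the final assertion, omit all blocks after some block $j_0$ and all axes with index above $j_0+1$. The proof is unchanged for the retained blocks. Near the origin, the equation for $\tau(y)$ becomes $\lambda^{-2\tau}|y|^2=9$. $\square$

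## Worst-Case Convergence Rates

### Gradient Ascent and Newton-Raphson

Call a direction rule *gradient-aligned* if it returns a positive multiple of $g_t$ whenever $g_t$ is an eigenvector of $\nabla^2f(y_t)$. Gradient ascent has this property. So does the Newton-Raphson algorithm of Haberman (n.d.), which uses $[-\nabla^2f(y_t)]^{-1}g_t$ if $-\nabla^2f(y_t)$ is positive-definite and Equation 4 holds, and uses $g_t$ otherwise. So does any rule of the form $[\omega_tI-\nabla^2f(y_t)]^{-1}g_t$ with a positive-definite matrix in brackets.

**Theorem 4.** *For each $\gamma>0$, there is a constant $C_\gamma$ with the following property. Let $\kappa=L/\mu\ge C_\gamma$ and $p\ge C_\gamma$. There are a function $f$ in $\mathcal F(\mu,L)$, smooth except at $x$, and an open ball of starting points such that every iteration from that ball with gradient-aligned directions and $\gamma$-admissible steps satisfies*

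$$\Delta(y_t)\ge\frac12\exp\left(-\frac{C_\gamma t}{\kappa\min\{\kappa,\ e^{p/C_\gamma}\}}\right)\Delta(y_0)\tag{18}$$

*for all $t\ge0$. If Equation 18 is required only up to a given iteration, then $f$ can be smooth everywhere, with $\nabla^2f(x)$ a negative multiple of the identity.*

*Proof.* Use the polygon with no tilt. By Equation 15, the level surfaces in $U_i$ are spheres centered at $v_{i+1}$. The gradient there is an eigenvector of the Hessian, so every search line from $U_i$ passes through $v_{i+1}$. The clock will ensure that an admissible step either stays near $v_i$ or ends near $v_{i+1}$.

In this proof, $c$ and $C$ may depend on $\gamma$. They do not depend on two further constants, $\Lambda$ and $G$. The constant $\Lambda$ is chosen large, and $G$ is then chosen large relative to $\Lambda$.

*The clock.* For $0\le u\le1$, let $E(u)=\exp[-\Lambda(1-u)^{1/2}]$. Its derivative

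$$\dot E(u)=\frac{\Lambda E(u)}{2(1-u)^{1/2}}$$

is increasing. Choose a smooth function $m$ on $[0,1]$ such that $\min(G,\dot E)\le m\le G$, $m=G$ near both endpoints, $m=\dot E$ on $[\Theta\rho/8,1/2]$, and $\int_0^um\le E(u)$ for all $u$. Such a function exists because $\int_0^u\dot E=E(u)-e^{-\Lambda}$, which leaves room to raise $\min(G,\dot E)$ near 0 and near its corner. For large $G$, the integral $Z=\int_0^1m$ lies in $[1/2,1]$. For all integers $i$, define

$$\varphi(\tau_i+h_iu)=\tau_i+\frac{h_i}{Z}\int_0^um\qquad(0\le u\le1).$$

This function is a clock with $\dot E(0)\le\dot\varphi\le2G$, and $C_\varphi$ depends only on $\Lambda$ and $G$. Let $f$ be given by Theorem 3.

*Stages.* Let $\epsilon=C_1/G$, where $C_1$ is specified below and does not depend on $\Lambda$ or $G$. Say that an iterate $y$ is at stage $i$ if $y=v_{i+1}+rd_i$, where $d_i$ is a unit vector and

$$|d_i-n_i|\le18\epsilon,\qquad (1-\rho/4)\ell_i\le r\le(1+C\epsilon^2)\ell_i.\tag{19}$$

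Let $i$ be in block $j$. Such an iterate lies in the interior of $U_i$, and

$$\tau_i-C\epsilon^2h_i\le T(y)\le\tau_i+h_i/2.$$

The upper bound on $\dot\varphi$ gives $\tau(y)\ge\tau_i-e^{-\Lambda}h_i$ for large $G$, because $G\epsilon^2=C_1^2/G$. The next iterate is $y^+=v_{i+1}+r^+d_i$, with $r^+<r$. If $r^+\ge(1-\rho/4)\ell_i$, it is still at stage $i$, with the same $d_i$. Suppose instead that $r^+<(1-\rho/4)\ell_i$.

*The step is long.* If $r-r^+<\rho\ell_i/8$, then the whole step lies at distances between $(1-\rho/2)\ell_i$ and $(1-\rho/8)\ell_i$ from $v_{i+1}$. At such a distance $\tilde r$, the quantity $u=\Theta(1-\tilde r^2/\ell_i^2)$ lies in $[\Theta\rho/8,1/2]$. The slope of $f$ in the search direction is a positive constant times $e^{-2\tau/K}\dot E(u)\tilde r$.

On this range, $\dot E\le1$, and the logarithmic derivative of that slope with respect to $u$ is at least $\Lambda/2-C$. For large $\Lambda$, the function $f$ is therefore convex along the step, contrary to admissibility. Hence $r-r^+\ge\rho\ell_i/8$.

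Let $u=\max\{0,[T(y^+)-\tau_i]/h_i\}$. If $u<1$, then $\tau(y^+)-\tau(y)\le3h_iE(u)$. Equation 7 and the definition of the clock now give

$$|d_i'\nabla f(y^+)|\le C\lambda^jE(u),\qquad \dot\varphi(T(y^+))\ge\min\left\{G,\ \frac{\Lambda E(u)}{2(1-u)^{1/2}}\right\}.\tag{20}$$

*The step ends in $U_{i+1}$.* Write $y^+=v_{i+1}+a\ell_{i+1}d_i$ and $b=d_i'n_{i+1}$. By Equations 9 and 19, $|b|\le18\epsilon\le\rho/4$. For $|a|\le\rho$, Equation 15 gives

$$T(y^+)=\tau_{i+1}-\Theta h_{i+1}(a^2+2ab).\tag{21}$$

Suppose that $|a|>\rho$. The function $f$ is unimodal on the line. Equation 21, applied at $0$ and $\pm\rho$, therefore shows that $T(y^+)\le\tau_{i+1}-\Theta h_{i+1}\rho^2/2$. Thus $u\le1-c$. By Equation 15, the ball with center $v_{i+1}$ and radius $\rho^2\ell_{i+1}/6$ lies in the upper level set of $y^+$. Equation 2 then gives

$$(v_{i+1}-y^+)'\nabla f(y^+)\ge\tfrac16\rho^2\ell_{i+1}|\nabla f(y^+)|.$$

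Since $T(y^+)\ge T(y)\ge\tau_{i+1}-2h_i$, part (c) of Theorem 3 gives $|a|\le C$. Part (b) and Equation 20 yield

$$C\lambda^jE(u)\ge|d_i'\nabla f(y^+)|\ge c\lambda^j\min\{1,\Lambda E(u)/2\}.$$

Because $E(u)\le\exp(-\Lambda c^{1/2})$, this is impossible for large $\Lambda$. Hence $|a|\le\rho$.

*The error at the new vertex.* If $u\ge1$, then Equation 21 gives $|a|\le2|b|$. If $u<1$, it gives $0<1-u\le C(a+b)^2$. Differentiation of Equation 21 shows that

$$|d_i'\nabla f(y^+)|\ge c\lambda^j\dot\varphi(T(y^+))|a+b|.$$

By Equation 20,

$$\min\{G|a+b|,\ c\Lambda E(u)\}\le CE(u).$$

For large $\Lambda$, the second entry exceeds the right-hand side. Hence $|a+b|\le C_1/G=\epsilon$, and this defines $C_1$. In either case,

$$|a|\le\epsilon+2|b|.\tag{22}$$

*The errors do not accumulate.* Start at $y_0=v_0+a_0\ell_0d_{-1}$, where $|a_0|<\epsilon^2$ and $d_{-1}$ is any unit vector. These points form an open ball, and each is at stage 0 with $d_0$ proportional to $n_0+a_0d_{-1}$.

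Let $a_{i+1}$ and $b_i$ be the values of $a$ and $b$ when stage $i$ is left. Then

$$y^+-v_{i+2}=\ell_{i+1}(n_{i+1}+a_{i+1}d_i),$$

and $d_{i+1}$ is the unit vector in this direction. Equation 9 implies that $|b_i|\le2|a_i|$ for all $i$. For odd $i$, the vectors $n_{i-1}$ and $n_i$ are both orthogonal to $n_{i+1}$, so that $|b_i|\le4|a_i||a_{i-1}|$.

Take $G$ so large that $\epsilon\le1/144$. Induction with Equation 22 then gives $|a_i|\le2\epsilon$ for even $i$ and $|a_i|\le9\epsilon$ for odd $i$. Since

$$|n_{i+1}+a_{i+1}d_i|^2=1+2a_{i+1}b_i+a_{i+1}^2,$$

the point $y^+$ satisfies Equation 19 at stage $i+1$.

*The rate.* Each iteration advances by at most one stage, and each block has at least $4N$ edges. Thus $\tau(y_t)\le1+t/(4N)$, while $\tau(y_0)\ge-1$. By Equation 14,

$$\Delta(y_t)\ge\tfrac12\exp[-t/(2NK)]\,\Delta(y_0).$$

Let $N$ be the largest power of 2 with $C_*^2N\le\kappa$. Let $K$ be the smaller of $N$ and the upper limit $e^{p/C}$ under which Equation 8 can be arranged. For large $C_\gamma$, one has $K\ge100$. A positive multiple of $f$ lies in $\mathcal F(\mu,L)$, and this rescaling preserves the hypotheses on directions and steps. Equation 18 follows. The last assertion follows from the last assertion of Theorem 3. $\square$

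If $p\ge C_\gamma\log\kappa$, then Theorems 1 and 4 match. Reduction of $\Delta$ by a factor $\varepsilon\le1/4$ takes order $\kappa^2\log(1/\varepsilon)$ iterations in the worst case, under either Equation 5 or Equation 6. By Theorem 2 and Equation 3, a fixed gradient step always achieves the same reduction in $O(\kappa\log(\kappa/\varepsilon))$ iterations.

### Conjugate Gradients

In the safeguarded conjugate gradient algorithm (Haberman, n.d.), $s_0=g_0$. For $t\ge1$, the trial direction is $g_t+\beta_ts_{t-1}$, where

$$\beta_t=\frac{(g_t-g_{t-1})'g_t}{|g_{t-1}|^2}\qquad\text{or}\qquad\beta_t=\frac{|g_t|^2}{|g_{t-1}|^2}$$

(Fletcher & Reeves, 1964; Polak & Ribière, 1969). The trial direction is used if it satisfies Equation 4. Otherwise, $s_t=g_t$.

**Theorem 5.** *For each $\gamma_2$ in $(0,1)$, there is a constant $C_{\gamma_2}$ with the following property. If $\kappa\ge C_{\gamma_2}$ and $p\ge C_{\gamma_2}$, then there are a function $f$ in $\mathcal F(\mu,L)$ and a starting point for which the safeguarded algorithm with exact line searches and either choice of $\beta_t$ satisfies Equation 18, with $C_{\gamma_2}$ in place of $C_\gamma$.*

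*Proof.* Choose a positive tilt $\varsigma$, small enough for Lemma 1, such that $\varsigma<\gamma_2/2$, $(1+\varsigma^2)^{-1/2}\ge\gamma_2$, and $\varsigma\ell_i<\ell_{i-1}$ for all $i\ge1$. For $i$ in block $j$, let $G_i=\lambda^j$ if $i$ is even and $G_i=\varsigma\lambda^j$ if $i$ is odd. Choose a clock with $\dot\varphi(\tau_i)=\lambda^{j-2\tau_i}G_i$. These slopes lie in $[\varsigma,2]$, so $C_\varphi$ need only depend on $\varsigma$. By Equation 15, after multiplication of $f$ by $\theta$,

$$\nabla f(v_i)=-G_in_i.$$

Start at $v_0$. Suppose that $t$ is even, $y_t=v_t$, and $s_t=g_t$. The search line passes through $v_{t+1}$, where the gradient is orthogonal to it. Thus $y_{t+1}=v_{t+1}$. Consecutive gradients are orthogonal, so both formulas give $\beta_{t+1}=\varsigma^2$. The trial direction is $-G_{t+1}(n_{t+1}+\varsigma n_t)$. Its cosine with $g_{t+1}$ is $(1+\varsigma^2)^{-1/2}$, so it is accepted.

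By the definition of the tilt, this new line passes through $v_{t+2}$. By Equation 9, it is orthogonal to the gradient there. Thus $y_{t+2}=v_{t+2}$. Both formulas give $\beta_{t+2}=G_{t+2}^2/G_{t+1}^2$. The cosine of the next trial direction with $g_{t+2}$ is at most

$$\frac{G_{t+2}}{\beta_{t+2}|s_{t+1}|}\le\frac{G_{t+1}}{G_{t+2}}\le\frac\varsigma\lambda<\gamma_2.$$

That direction is rejected, and $s_{t+2}=g_{t+2}$. By induction, $y_t=v_t$ for all $t$. The rate follows as in the last step of Theorem 4. $\square$

## Algorithm Selection

For pseudoconcave functions, limiting rates can be a poor guide to the number of iterations. In the smooth version of Theorem 4, the Hessian at the maximizer is perfectly conditioned. The slow phase nonetheless lasts for any prescribed number of digits. Greater accuracy in the line search does not shorten it, because exact searches are admissible. Theorem 2 identifies a remedy, which is to use gradient directions with multipliers that never increase, even when the resulting steps fail Equations 5 and 6.

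These conclusions concern the worst case, and the constants in the construction are large. The lower bounds do not cover the weak Wolfe conditions, general approximate Newton-Raphson directions, secant methods, or conjugate gradients without the safeguard. For dimensions below the order of $\log\kappa$, Equation 18 is not claimed to be sharp.

## References

Ball, K. (1997). An elementary introduction to modern convex geometry. In S. Levy (Ed.), *Flavors of geometry* (pp. 1–58). Cambridge University Press.

Bolte, J., & Pauwels, E. (2022). Curiosities and counterexamples in smooth convex optimization. *Mathematical Programming*, *195*, 553–603.

Cartis, C., Gould, N. I. M., & Toint, P. L. (2010). On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. *SIAM Journal on Optimization*, *20*, 2833–2852.

de Klerk, E., Glineur, F., & Taylor, A. B. (2017). On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions. *Optimization Letters*, *11*, 1185–1199.

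Demailly, J.-P. (2012). *Complex analytic and differential geometry*. Institut Fourier, Université de Grenoble.

Fletcher, R., & Reeves, C. M. (1964). Function minimization by conjugate gradients. *The Computer Journal*, *7*, 149–154.

Gonzaga, C. C. (2000). Two facts on the convergence of the Cauchy algorithm. *Journal of Optimization Theory and Applications*, *107*, 591–600.

Haberman, S. J. (n.d.). *Maximization algorithms with imperfect line searches* [Manuscript]. Haberman Statistics.

Hermant, J., Aujol, J.-F., Dossal, C., & Rondepierre, A. (2024). *Study of the behaviour of Nesterov accelerated gradient in a non convex setting: The strongly quasar convex case*. arXiv:2405.19809.

Lara, F., Marcavillaca, R. T., & Vuong, P. T. (2024). *Characterizations, dynamical systems and gradient methods for strongly quasiconvex functions*. arXiv:2410.03534.

Nocedal, J., & Wright, S. J. (2006). *Numerical optimization* (2nd ed.). Springer.

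Polak, E., & Ribière, G. (1969). Note sur la convergence de méthodes de directions conjuguées. *Revue française d'informatique et de recherche opérationnelle. Série rouge*, *3*(16), 35–43.

Polyak, B. T. (1963). Gradient methods for the minimisation of functionals. *USSR Computational Mathematics and Mathematical Physics*, *3*, 864–878.

Polyak, B. T. (1966). Existence theorems and convergence of minimizing sequences in extremum problems with restrictions. *Soviet Mathematics Doklady*, *7*, 72–75.

Powell, M. J. D. (1973). On search directions for minimization algorithms. *Mathematical Programming*, *4*, 193–201.

Wolfe, P. (1969). Convergence conditions for ascent methods. *SIAM Review*, *11*, 226–235.
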